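# The Cost of Searching the SSD-Efficient Frontier: Tight Bounds for Spanning of Every Order Under Exponential-Time Hypotheses

Claude

*Autonomous unpublished manuscript*

This paper establishes limits to optimization over the set of second-order stochastic dominance (SSD)-efficient portfolios. Even with no short sales and equally likely states, it is NP-hard to tell whether the largest efficient weight of an asset is zero or at least 99%. We then study the largest utility gain from enlarging the set of admissible portfolios, with returns in $[0,1]$ and marginal utility at most one. For each fixed order of dominance $k\ge2$, this gain can be found within $\varepsilon$ in time $\exp(O(\varepsilon^{-1/(2k-2)}))$ times a polynomial in the size of the market. At infinite order the factor is $\exp(O(\log^3(1/\varepsilon)))$. Both exponents are optimal up to a constant factor, the first under the gap exponential-time hypothesis and the second under the exponential-time hypothesis.

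*Keywords*: stochastic dominance; spanning; computational complexity; portfolio theory

## 1. Introduction

Whether one given portfolio is SSD efficient can be settled by linear programming (Post 2003, Kuosmanen 2004), and convex programs are available for several higher orders (Fang and Post 2017). The efficient set as a whole is more difficult to handle, because it need not be convex (Dybvig and Ross 1982). Longarela (2016) described it exactly by mixed-integer linear constraints, showed how to tighten their constants, and proposed spanning as an application. He also doubted that his approach would extend to higher orders.

Spanning is the question of whether any investor gains when new assets are added to a benchmark set. Arvanitis et al. (2019) developed its statistical theory for SSD and approximated the largest gain by solving linear programs over a grid of piecewise linear utility functions. Arvanitis et al. (2020) treated Markowitz dominance. We are not aware of earlier work that determines how much computation the problem requires. Containment problems for polytopes can be hard (Freund and Orlin 1985), which suggests that elaborate investment restrictions may cause trouble. In the standard setting, however, short sales are all that is ruled out.

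Our first goal is to show that the standard setting is already hard. It is NP-hard to distinguish an asset that no efficient portfolio holds from one that makes up almost all of some efficient portfolio. Unless P = NP, therefore, no polynomial-time choice of constants or cuts can give Longarela's constraints an accurate linear relaxation in every market.

Our second goal is to find the price of accuracy at each order $k$. Define

$$h_k(\varepsilon)\equiv\varepsilon^{-1/(2k-2)}\quad(2\le k<\infty),\qquad h_\infty(\varepsilon)\equiv\log^3(1/\varepsilon).$$

With returns in $[0,1]$ and marginal utility at most one, we compute the largest gain within $\varepsilon$ in time $2^{O(h_k(\varepsilon))}$ times a polynomial. Under the hypotheses named in the abstract, no algorithm improves the order of this exponent. Higher orders are thus cheaper than the second. They are also cheaper than one would guess from approximating the utility function uniformly, which takes on the order of $\varepsilon^{-1/k}$ bits. At the third order, for instance, the exponent is $\varepsilon^{-1/4}$ rather than $\varepsilon^{-1/3}$.

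Several of our tools are borrowed. The passage from formulas to graphs follows Karp (1972), Feige et al. (1996), and Chen et al. (2006). The geometrically spaced zeros in Lemma 5 are an idea of Newman (1964). Lemma 7 is a constructive form of the entropy bounds of Birman and Solomjak (1967), and the order $\log^3(1/\varepsilon)$ appears in Gao et al. (2010) as the metric entropy of Laplace transforms.

## 2. A Lower Bound for Efficiency and Spanning

A market has $N$ assets and $S$ states with probabilities $p_s>0$ and return vectors $x_s\in\Re^N$. Portfolios belong to a polytope $W$, and benchmark portfolios belong to a nonempty polytope $K\subseteq W$. Both polytopes are given by linear inequalities, and all data are rational. Units are chosen so that $x_s^Tw\in[0,1]$ for all $w\in W$. We write $Eu(w)\equiv\sum_sp_su(x_s^Tw)$.

As in Longarela (2016, Lemma 2), a portfolio $w\in W$ is *SSD efficient* if there is a nonzero $m\in\Re^S_+$ such that $w$ maximizes $\sum_sp_sm_sx_s^Tw'$ over $w'\in W$ and the antimonotonicity conditions

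$$(m_s-m_t)(x_s^Tw-x_t^Tw)\le0\quad\text{for all states }s,t\tag{1}$$

hold. By the first-order conditions, every maximizer of a strictly increasing concave utility function on $\Re$ is SSD efficient.

Let $U_2$ contain the nondecreasing, concave, 1-Lipschitz functions on $[0,\infty)$ with $u(0)=0$. For $k\ge3$, let $U_k$ contain those $u\in U_2$ for which $(-1)^ju^{(j+1)}$ is nonnegative, nonincreasing, and convex on $(0,\infty)$ for $j=0,\dots,k-3$. The intersection of these classes, $U_\infty$, corresponds to completely monotone marginal utility.

**Definition 1.** The *spanning gain* of order $k\in\{2,3,\dots,\infty\}$ is

$$G_k\equiv\sup_{u\in U_k}\Big[\max_{w\in W}Eu(w)-\max_{w\in K}Eu(w)\Big].$$

Clearly $G_2\ge G_3\ge\dots\ge G_\infty\ge0$. A market is called *standard* if its states are equally likely, $W$ is the unit simplex, and $K$ is the face on which the weight $w_*$ of a single *test asset* is zero.

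Our lower bounds all come from one family of standard markets, each built on a graph. Lemma 2 shows that the test asset is useless if the graph has no large independent set. Lemma 3 shows that it is valuable to a suitable investor if there is one, and Lemmas 4 and 5 supply that investor.

Fix a rational $\delta\in(0,1/4]$. Take a graph on the vertices $1,\dots,n$, a positive integer $r\le n$, and a number $\rho\in(0,r)$. Take also a step $\tau>0$, levels $z_0,\dots,z_n$, and a smooth function $f$ such that

$$5n\tau/\delta\le z_i\le\tfrac12\ \text{ for all }i,\qquad \tfrac14\le f\le1\ \text{ and }\ \tfrac18\le-f'\le1\ \text{ on }[0,1].\tag{2}$$

Put $q_i\equiv f(z_i)$ and, for $i\ge1$, put $a_i\equiv z_i-\tau/q_i$ and $\Delta_i\equiv f(a_i)-q_i$. Then

$$\tau\le z_i-a_i\le4\tau,\qquad\tau/8\le\Delta_i\le4\tau.\tag{3}$$

We also need the constants

$$L\equiv\frac{r\tau}{\delta},\qquad\theta\equiv\frac{\delta(r-\rho)\tau^2}{72nL}.$$

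It follows from (2) that $n\tau^2\le1$ and $\theta\rho<1$.

There are $S=2n+1$ states, namely a state $0$ and a pair $i,i'$ for each vertex. Let $e_s$ be the unit vector of state $s$, and define a base return $Z$ by

$$Z_0=z_0-(1-\delta)L/q_0,\qquad Z_i=Z_{i'}=a_i.$$

Every asset has a return of the form $Z+Ly$, with $y$ as follows.

| Asset | Vector $y$ |
|---|---|
| The reserve | $e_0/q_0$ |
| A bet for each vertex $i$ | $e_i/q_i$ |
| A guard for each vertex $i$ | $(e_i+e_{i'})/(2q_i+\Delta_i)$ |
| A guard for each edge $ij$ | $(e_i+e_{i'}+e_j+e_{j'})/(2q_i+2q_j)$ |
| The test asset | $(1-\theta\rho)e_0/q_0+\theta\sum_{i=1}^n(e_{i'}-e_i)/\Delta_i$ |

Since $L\theta/\Delta_i\le\tau\le L$, each return is within $5L$ of the level associated with its state. By (2), all returns lie in $[0,1]$. Given $m\in\Re^S$, we call $m^Ty$ the *value* of an asset.

**Lemma 2.** *If every independent set has fewer than $\rho$ vertices, then $w_*=0$ in every SSD-efficient portfolio, and $G_2=0$.*

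*Proof.* Suppose that $w$ is efficient with vector $m$ and that $w_*>0$. The reserve and the vertex guards have nonnegative vectors $y$ that together cover all states, so the largest value of an asset is positive. Scale $m$ to make it one. Every asset held in $w$ then has value one.

Let $I\equiv\{i:m_{i'}>m_i\}$, and let $w_i$ be the weight of bet $i$. Every guard pays the same in the two states of a pair. Hence, the return of $w$ in state $i$ minus its return in state $i'$ equals

$$L\,(w_i/q_i-2\theta w_*/\Delta_i).$$

For $i\in I$, condition (1) makes this difference nonnegative. Thus $w_i>0$, and consequently $m_i=q_i$.

For $i\in I$, the vertex guard now gives $m_{i'}-m_i\le\Delta_i$. Moreover, $m_i+m_{i'}>2q_i$, so an edge inside $I$ would have a guard of value greater than one. Hence $I$ is independent. The value of the test asset is therefore at most $1-\theta\rho+\theta|I|<1$, a contradiction.

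Finally, take $u\in U_2$, extended to negative arguments with slope one, and let $t>0$. An optimal portfolio for $u(x)+tx$ is efficient, so it lies in $K$. This gives $\max_WEu\le\max_KEu+t$, and we let $t$ tend to zero. □

**Lemma 3.** *Let $I$ be an independent set of $r$ vertices. Let $u$ be smooth on $[0,1]$, with $u'>0$ and $-1\le u''\le0$, and suppose that*

$$\begin{aligned}&u'=f\ \text{ at }z_0\text{ and at }z_i,a_i\text{ for }i\in I,\\&u'(a_i)\le f(a_i)-6\tau\ \text{ for every vertex }i\notin I.\end{aligned}\tag{4}$$

*Then every maximizer of $Eu$ over $W$ has $w_*\ge1-2\delta$, and*

$$\max_WEu-\max_KEu\ge\frac{\delta(r-\rho)^2\tau^2}{432\,n^2}.\tag{5}$$

*Proof.* Let $w^0$ invest $1-\delta$ in the reserve and $\delta/r$ in each bet $i\in I$. Its return is $z_0$ in state $0$, $z_i$ in state $i$ for $i\in I$, and the base return in all other states. Let $m$ be the vector of marginal utilities at these returns. By (3) and (4), $m_0=q_0$ and

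$$m_i=q_i,\quad m_{i'}=q_i+\Delta_i\quad(i\in I),\qquad m_i=m_{i'}\le q_i-2\tau\quad(i\notin I).$$

The assets held in $w^0$ have value one, and all bets and vertex guards have value at most one. The same bound holds for edge guards, because $m_i+m_{i'}-2q_i$ is at most $4\tau$ inside $I$ and at most $-4\tau$ outside it. The test asset has value $1+\theta(r-\rho)$. Concavity therefore gives

$$Eu(w)-Eu(w^0)\le Aw_*\quad\text{for all }w\in W,\qquad A\equiv L\theta(r-\rho)/S.\tag{6}$$

In particular, $w^0$ is optimal in $K$.

Now move the entire reserve holding into the test asset. The resulting change $Y$ in the vector of returns satisfies

$$\|Y\|^2\le L^2\theta^2\,(16\rho^2+128n/\tau^2)\le144\,nL^2\theta^2/\tau^2=2S\delta A.$$

Since $u''\ge-1$, expected utility rises by at least

$$(1-\delta)A-\frac{\|Y\|^2}{2S}\ge(1-2\delta)A.$$

Comparison with (6) proves the claim about $w_*$. Inequality (5) follows from $1-2\delta\ge1/2$ and $S\le3n$. □

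It remains to satisfy (4) within $U_k$ for as large a step as possible. Importantly, the market must be chosen without knowledge of $I$. Write $f_0(x)\equiv1/(2+2x)$.

**Lemma 4.** *For finite $k$ there is a rational $c>0$, depending only on $k$ and $\delta$, with the following property. If $f=f_0$, $z_i=1/4+i/(4n)$, and $\tau=cn^{1-k}$, then (2) holds, and for every vertex set $I$ some $u\in U_k$ meets the conditions on $u$ in Lemma 3.*

*Proof.* Any $c\le\delta/20$ gives (2) and $4\tau\le1/(16n)$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Define $u$ by $u(0)=0$ and

$$u'(x)=f_0(x)-6\tau\sum_{i\notin I}\chi\big(16n(x-a_i)\big),$$

where the sum runs over vertices. Each $a_i$ is at least $3/(16n)$ away from all $a_j$ and $z_j$ with $j\ne i$. The terms of the sum therefore have disjoint supports, all inside $[0,1]$, and (4) holds.

For $0\le j\le k-1$, the $j$th derivative of the perturbation is at most $6c\,16^j\max|\chi^{(j)}|$ in absolute value, whereas $(-1)^jf_0^{(j)}\ge2^{-j-2}$ on $[0,1]$. For small $c$ we obtain $(-1)^ju^{(j+1)}>0$ on $[0,\infty)$ for all these $j$, together with $u'\le1$ and $u''\ge-1$. □

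Functions in $U_\infty$ are analytic, so they cannot be perturbed locally. We use a rational perturbation instead, which selects $d^2$ vertices with a step that is only exponentially small in $d$.

**Lemma 5.** *Let the vertices be divided into $r=d^2$ nonempty groups, with $n\le d^2\,3^d$. There are $f$, levels, and a step $\tau\ge2^{-O(d)}$ satisfying (2) such that, for every set $I$ with one vertex from each group, some $u\in U_\infty$ meets the conditions on $u$ in Lemma 3. For $\rho=r-1/2$, the market is rational and can be built in time polynomial in $n$.*

*Proof.* Let $\lambda\equiv1+1/d$ and $b_j\equiv\lambda^{-j}/2$ for $j=0,\dots,2r+1$. Note that $\lambda^{2r+1}\le e^{3d}$. Define

$$b\equiv b_{2r+1},\quad\eta\equiv\frac b{dn},\quad\beta\equiv\frac{b^2}{8r+8},\quad C\equiv2^{15d},\quad\tau\equiv\frac{\delta\beta\eta^5}{192\,C^2},$$

$$f(x)\equiv f_0(x)+\beta\sum_{j=0}^{2r+1}\frac1{x+b_j}.$$

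Set $z_0=b$, and give the vertices of group $g$ the levels $b_{2g},b_{2g}+\eta,b_{2g}+2\eta,\dots$. Consecutive $b_j$ differ by at least $n\eta$. The levels of group $g$ thus lie in $[b_{2g},b_{2g-1}]$, and distinct levels are at least $\eta$ apart.

For $x\ge0$ we have

$$\beta\sum_j(x+b_j)^{-1}\le\beta\sum_j(x+b_j)^{-2}\le\tfrac14.\tag{7}$$

This bound and $5n\tau/\delta\le b$ give (2). Also, $4\tau\le\eta/2$ and $\tau\ge2^{-O(d)}$. All market data are rational numbers whose length is polynomial in $d$.

Given $I$, let $\zeta_{2g-1}=z_i$ and $\zeta_{2g}=a_i$, where $i$ is the vertex of $I$ in group $g$, and let $\zeta_{2r+1}=z_0$. Consider the function

$$R(x)\equiv\frac{\prod_{j=1}^{2r+1}(x-\zeta_j)}{\prod_{j=0}^{2r+1}(x+b_j)}=\sum_{j=0}^{2r+1}\frac{c_j}{x+b_j}.$$

We need two estimates. First, every ratio $\zeta_j/b_j$ lies in $[1/\lambda,\lambda]$, so

$$e^{-3d}\le\prod_{j=1}^{2r+1}\frac{x+\zeta_j}{x+b_j}\le e^{3d}\qquad(x\ge0).\tag{8}$$

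Second, put $\ell\equiv\ln\lambda\ge(\ln2)/d$ and $T\equiv\prod_{j\ge1}\tanh(j\ell/2)$. Then

$$-\ln T\le\frac1\ell\int_0^\infty\ln\coth(t/2)\,dt=\frac{\pi^2}{4\ell}\le3.6\,d,$$

which implies $e^{3d}T^{-2}\le C$.

Using (8), the inequality $2b_j\le b_j+b_0$, and the identity $|x-y|/(x+y)=\tanh(|\ln(x/y)|/2)$, we obtain

$$|c_j|=\frac{\prod_{l\ge1}(b_j+\zeta_l)}{\prod_{l\ne j}|b_j-b_l|}\le e^{3d}\prod_{l\ne j}\frac{b_j+b_l}{|b_j-b_l|}\le e^{3d}T^{-2}\le C.$$

Define $u$ by $u(0)=0$ and $u'=f-(\beta/C)R$. Then $u'$ is $f_0$ plus a combination of the functions $1/(x+b_j)$ with coefficients in $[0,2\beta]$. It is thus positive and completely monotone, and (7) gives $u'\le1$ and $u''\ge-1$. The equalities in (4) hold because $R$ vanishes at each $\zeta_j$.

For the inequalities, let $x=a_i$, where $i\notin I$ belongs to group $g$. This point exceeds $z_0$ and lies outside every interval $[a_l,z_l]$ with $l\in I$. Hence $R(x)>0$.

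Since $x\in[b_{2g+1},b_{2g-1}]$, we have $|\ln(x/\zeta_j)|\ge(|j-2g|-2)\ell$. The factors $|x-\zeta_j|/(x+\zeta_j)$ with $|j-2g|\ge3$ therefore have product at least $T^2$. There are at most five other factors, and each is at least $\eta/2$. From (8) and $x+b_0\le1$ we conclude that

$$R(x)\ge e^{-3d}T^2(\eta/2)^5\ge\frac{\eta^5}{32C}.$$

Thus $f(x)-u'(x)\ge\beta\eta^5/(32C^2)\ge6\tau$. □

We can now combine the four lemmas. All algorithms below are deterministic, and a *formula* is a 3-CNF formula with $M$ clauses.

The exponential-time hypothesis (ETH) states that, for some $c>0$, satisfiability cannot be decided in time $O(2^{cM})$. This is equivalent to its usual formulation in terms of variables (Impagliazzo et al. 2001). Gap-ETH states the same, for some $\gamma\in(0,1)$, about distinguishing satisfiable formulas from those in which every assignment satisfies fewer than $(1-\gamma)M$ clauses (Dinur 2016, Manurangsi and Raghavendra 2017).

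We also use the theorem of Dinur (2007) that satisfiability reduces in polynomial time to this gap problem, for some fixed $\gamma$, with $M(\log M)^{O(1)}$ clauses. The symbol "poly" denotes any polynomial in the length of the input, and $\varepsilon\in(0,1/4]$.

**Theorem 6.** *The following statements hold even when attention is restricted to standard markets.*

*(a) For each fixed rational $\delta\in(0,1/4]$, it is NP-hard to distinguish markets in which every SSD-efficient portfolio has $w_*=0$ from markets in which one has $w_*\ge1-2\delta$. For each $k\in\{2,3,\dots,\infty\}$, deciding whether $G_k=0$ is coNP-hard.*

*(b) Assume Gap-ETH if $k$ is finite, and ETH if $k=\infty$. There is $c_k>0$ such that no algorithm finds $G_k$ within $\varepsilon$ in time $2^{c_kh_k(\varepsilon)}\,\mathrm{poly}$.*

*(c) If $k$ is finite and only ETH is assumed, there is a constant $\alpha$ such that no algorithm does so in time $2^{h_k(\varepsilon)/\log^\alpha(1/\varepsilon)}\,\mathrm{poly}$.*

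*Proof.* Divide the clauses of a formula into $r$ blocks. For each block, create a group of vertices, one for each noncontradictory choice of a literal from every clause in the block. If a group is empty, the formula is unsatisfiable, so we disregard that case. Join two vertices if they are in the same group or contradict each other.

The formula is satisfiable exactly when there is an independent set of size $r$, and such a set has one vertex in each group. If the blocks are single clauses, the independence number is the largest number of clauses that can be satisfied simultaneously.

For (a), repeat clauses until there are $d^2$, where $d=\lceil M^{1/2}\rceil$, and use single-clause blocks. Build the market of Lemma 5 with $\rho=r-1/2$, which takes polynomial time. If the formula is unsatisfiable, Lemma 2 applies. Otherwise, Lemma 3 gives $G_\infty>0$ and an efficient portfolio with $w_*\ge1-2\delta$.

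For (b) with finite $k$, start from the gap problem, with $\gamma$ rational. Use single-clause blocks, so that $r=M\le n\le3M$, and put $\rho=(1-\gamma)M$ and $\delta=1/4$. In the market of Lemma 4, a negative instance has $G_k=0$. A satisfiable one has $G_k\ge c'M^{-(2k-2)}$ by (5), for a rational constant $c'>0$. Taking $\varepsilon$ to be one third of this bound separates the two cases, and $h_k(\varepsilon)=O(M)$. An algorithm with small enough $c_k$ would contradict Gap-ETH.

For (b) with $k=\infty$, let $d=\lceil M^{1/3}\rceil$ and repeat clauses to form $d^2$ blocks of $d$ clauses. Then $n\le d^2\,3^d$. With $\rho=r-1/2$ and $\delta=1/4$, the market of Lemma 5 is built in time $2^{O(d)}$. Its gain $G_\infty$ is zero if the formula is unsatisfiable and at least $2^{-O(d)}$ otherwise. The two cases are separated at an accuracy with $h_\infty(\varepsilon)=O(d^3)=O(M)$, while the polynomial factor is $2^{o(M)}$. An algorithm with small enough $c_\infty$ would contradict ETH.

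For (c), apply Dinur's reduction first, duplicating its output if necessary so that it has at least $M$ clauses. The argument for finite $k$ then has $h_k(\varepsilon)\le M(\log M)^{O(1)}$ and $\log(1/\varepsilon)=\Theta(\log M)$. For large $\alpha$, satisfiability would be decided in time $2^{o(M)}$. □

Part (a) applies to any polynomial-time procedure that produces a linear relaxation of the efficient set. Unless P = NP, there are markets in which the relaxation allows a weight of at least $1-2\delta$ on an asset that no efficient portfolio holds. The statement cannot be extended to $\delta=0$ unless P = NP, since the efficiency of the test asset on its own is checked by a single linear program.

## 3. Computing the Spanning Gain

We return to arbitrary probabilities and polytopes. Constants in this section depend only on the order.

Let $\psi_k(\xi)=(1-\xi)^{k-2}$ for $0\le\xi<1$ and $\psi_k(\xi)=0$ for $\xi\ge1$, and let $\psi_\infty(\xi)=e^{-\xi}$. By Williamson (1956) for finite $k$, and by Bernstein's theorem for $k=\infty$ (Widder 1941), the members of $U_k$ are exactly the mixtures

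$$u=\int_{[0,\infty)}\varphi_t\,d\mu(t),\qquad\varphi_t(x)\equiv\int_0^x\psi_k(t\xi)\,d\xi,\tag{9}$$

where $\mu$ is a nonnegative measure of mass at most one.

### 3.1. Listing Uniform Approximations

The size of the following list is classical. We give a proof, by the usual multiscale rounding, because we also need to generate the list.

**Lemma 7.** *Fix an integer $l\ge2$. For rational $\sigma\in(0,1]$, one can list in time $2^{O(\sigma^{-1/l})}$ piecewise polynomials with rational data such that every $F\in U_l$ is within $\sigma$ of one of them on $[0,1]$.*

*Proof.* Suppose first that $F$ is any function on $[0,1]$ with $F^{(l-2)}$ Lipschitz, whose derivatives of orders $0,\dots,l-1$ are $O(1)$, and whose right derivative $F^{(l-1)}$ has total variation $O(1)$.

On each dyadic interval of length $2^{-j}$, let $P_j$ be the Taylor polynomial of $F$ of degree $l-1$ at the left endpoint, and put $P_{-1}=0$. By Taylor's formula, the maximal errors $|F-P_j|$ on these intervals sum to $O(2^{-j(l-1)})$. Express $P_j-P_{j-1}$ on each interval in a coordinate running from zero to one. By equivalence of norms on polynomials, the coefficients form a vector of dimension $Q_j=l2^j$ and $\ell_1$-norm $O(2^{-j(l-1)})$.

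Let $J\ge0$ be the least integer with $2^{-Jl}\le\sigma$. Round the $j$th vector toward zero to multiples of $2^{-Jl}(1+|j-J|)^{-2}$. The total error in $F=\sum_j(P_j-P_{j-1})$ is $O(\sigma)$. The $j$th rounded vector is specified by an integer vector of $\ell_1$-norm at most

$$B_j=C_l\,2^{J+(J-j)(l-1)}(1+|j-J|)^2,$$

where $C_l\ge1$ is a constant. In particular, it vanishes beyond some $j=O(J+1)$.

For $B\ge1$, the number of integer vectors of dimension $Q$ and $\ell_1$-norm at most $B$ is bounded by $(2e(B+Q)/\nu)^\nu$, for either choice $\nu\in\{B,Q\}$. Take $\nu=Q_j$ for $j\le J$ and $\nu=B_j$ for $j>J$. The logarithm of the total number of choices is at most

$$\sum_{j\le J}O\big(2^j(1+J-j)\big)+\sum_{j>J}O\big(2^{2J-j}(1+j-J)^3\big)=O(2^J)=O(\sigma^{-1/l}).$$

The choices can be generated coordinate by coordinate, at a cost polynomial in $2^J$ for each.

Now let $F\in U_l$. The functions $2^iF(2^{-i}\,\cdot)$, $i\ge0$, also belong to $U_l$. On $[1/2,1]$ they satisfy the bounds assumed above, uniformly in $i$. Indeed, in (9) the generators with $t\ge2$ are constant on that interval, and those with $t<2$ satisfy the bounds uniformly.

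For each $i$ with $2^i\sigma\le1$, approximate the $i$th of these functions on $[1/2,1]$ within $O(2^i\sigma)$. This approximates $F$ within $O(\sigma)$ except on a subinterval of $[0,\sigma]$, where zero will do. Since $\sum_i(2^i\sigma)^{-1/l}=O(\sigma^{-1/l})$, rescaling $\sigma$ by a constant completes the proof. □

### 3.2. Exploiting Curvature

An investor can be given a nearly optimal portfolio from a much rougher description than Lemma 7 provides. The reason is that, where utility is curved, the loss is quadratic in the error made in marginal utility. The classes $U_k$ have no lower bound on curvature, but we can compensate for this, because flatter stretches take fewer bits to describe.

**Lemma 8.** *Fix $k\in\{2,3,\dots,\infty\}$, and let $\varepsilon=4^{-J}$ for an integer $J\ge1$. In time $2^{O(h_k(\varepsilon))}$ one can list concave piecewise linear functions with rational data such that, for every $u\in U_k$, some listed $v$ has the following property. In every market, each maximizer $w$ of $Ev$ over $W$ satisfies $Eu(w)\ge\max_WEu-O(\varepsilon)$.*

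*Proof.* Let $X\equiv\{\varepsilon,2\varepsilon,\dots,1\}$. For $k=2$, apply Lemma 7 with $\sigma=\varepsilon$, and replace each function by the least concave majorant of its values on $X\cup\{0\}$. One of the resulting functions is within $2\varepsilon$ of $u$, which suffices.

For $k\ge3$, let $\kappa(x)$ be minus the right derivative of $u'$. This function is nonnegative and nonincreasing, and $x\kappa(x)\le1$. We first construct a list of vectors $(\pi(x))_{x\in X}$, one of which satisfies

$$0\le\pi(x)-u'(x)\le O\big(\varepsilon+\sqrt{\varepsilon\kappa(x)}\big)\qquad(x\in X).\tag{10}$$

Suppose that $k$ is finite. Divide $X$ into the sets

$$X_{-J}=\{x:\kappa(x)\le\varepsilon\},\qquad X_j=\{x:4^{j-1}<\kappa(x)\le4^j\}\quad(-J<j\le J).$$

Each nonempty $X_j$ is a run of consecutive grid points, and we denote its first point by $t_j$. There are $2^{O(J^2)}$ ways to specify the runs and the numbers $u'(t_j)$ within $\varepsilon$, and we list them all. On $X_{-J}$, this already determines $u'$ within $2\varepsilon$.

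For $j>-J$, the points of $X_j$ do not exceed $\ell_j\equiv\min\{1,4^{1-j}\}$. The function

$$F_j(\xi)\equiv\frac{u'(t_j)-u'(t_j+\ell_j\xi)}{4^j\ell_j}$$

belongs to $U_{k-1}$. Apply Lemma 7 to it with $\sigma_j=2^{|j|-J}$. This determines $u'$ on $X_j$ with an error of at most

$$\varepsilon+4^j\ell_j\sigma_j\le\varepsilon+4\cdot2^{j-J}\le\varepsilon+8\sqrt{\varepsilon\kappa(x)}.$$

Adding the known error bound to each estimate ($2\varepsilon$ on $X_{-J}$ and $\varepsilon+4\cdot2^{j-J}$ on the other runs) gives (10). The logarithm of the length of the list is

$$O(J^2)+\sum_{|j|\le J}O\big(2^{(J-|j|)/(k-1)}\big)=O\big(2^{J/(k-1)}\big)=O(h_k(\varepsilon)).$$

Suppose next that $k=\infty$. By (9), $u'$ is analytic and bounded by one in the right half-plane. Cover $X$ by the $2J$ intervals $[2^{-i-1},2^{-i}]$, $0\le i<2J$. The points of an interval with midpoint $c$ have the form $c(1+\xi)$ with $|\xi|\le1/3$. By Cauchy's estimate, the Taylor coefficients of $u'(c(1+\xi))$ in $\xi$ lie in $[-1,1]$. Keeping $O(J)$ of them, rounded to multiples of $\varepsilon$, gives error $O(\varepsilon)$. Adding this error bound yields (10) with a list of length $2^{O(J^3)}$.

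In both cases, replace $\pi(x)$ by the minimum of one and all $\pi(x')$ with $x'\le x$. Since $u'$ is nonincreasing and at most one, (10) is preserved. Let $v(0)=0$, give $v$ the slope $\pi(x)$ on $[x-\varepsilon,x]$, and extend it linearly beyond $[0,1]$. Every such $v$ is concave.

Take the $v$ for which (10) holds. We claim that

$$u(y)-u(x)-\pi(x)(y-x)\le O(\varepsilon)\qquad(x\in X,\ y\in[0,1]).\tag{11}$$

For $y\ge x$, the left side is nonpositive because $\pi(x)\ge u'(x)$. For $y<x$, convexity of $u'$ bounds it by

$$\big(\pi(x)-u'(x)\big)(x-y)-\tfrac12\kappa(x)(x-y)^2.$$

Inserting (10) and completing the square proves the claim.

Any supergradient $m$ of $v$ at $\xi\in[0,1]$ is a convex combination of numbers $\pi(x)$ with $|x-\xi|\le\varepsilon$. Since $u$ is 1-Lipschitz and $0\le\pi\le1$, (11) implies

$$u(y)-u(\xi)\le m(y-\xi)+O(\varepsilon)\qquad(y\in[0,1]).$$

If $w$ maximizes $Ev$, there are supergradients $m_s$ of $v$ at $x_s^Tw$ such that $\sum_sp_sm_sx_s^T(w'-w)\le0$ for all $w'\in W$. Averaging the last display over the states gives $Eu(w')-Eu(w)\le O(\varepsilon)$. □

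### 3.3. Evaluating the Candidates

The listed functions serve only to produce portfolios. Their own gains need not approximate $G_k$. We therefore evaluate each portfolio against the entire class $U_k$, which is a convex problem of the kind studied by Armbruster and Delage (2015).

**Theorem 9.** *For each fixed $k\in\{2,3,\dots,\infty\}$, the gain $G_k$ of any market as defined in Section 2 can be computed within $\varepsilon$ in time $2^{O(h_k(\varepsilon))}\,\mathrm{poly}$.*

*Proof.* It suffices to attain error $O(\varepsilon)$ when $\varepsilon$ is a power of $1/4$. For each $v$ in Lemma 8, find a maximizer $w_v$ of $Ev$ over $W$ by linear programming. Define

$$\Gamma(w)\equiv\sup_{u\in U_k}\ \min_{w'\in K}\,[Eu(w)-Eu(w')].$$

Lemma 8 gives $G_k-O(\varepsilon)\le\max_v\Gamma(w_v)\le G_k$. It remains to approximate $\Gamma(w)$ for a given $w$.

On $[0,1]$, the generators in (9) satisfy $|\varphi_t-\varphi_0|=O(\varepsilon)$ for $t\le\varepsilon$, and $0\le\varphi_t\le\varepsilon$ for $t\ge1/\varepsilon$. For $0<t<t'$ we have $\varphi_{t'}\le\varphi_t$ and $t\varphi_t\le t'\varphi_{t'}$, so that $0\le\varphi_t-\varphi_{t'}\le1-t/t'$. Hence, restricting $t$ to the multiples of $\varepsilon^2$ in $[0,1/\varepsilon]$ costs $O(\varepsilon)$.

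Replace each remaining generator by a rational concave piecewise linear approximation with mesh $\varepsilon$ and error $O(\varepsilon)$. Let $\Phi$ consist of these functions and the zero function. Then $U_k$ and the convex hull of $\Phi$ are within $O(\varepsilon)$ of each other, uniformly on $[0,1]$. By the minimax theorem, $\Gamma(w)$ is within $O(\varepsilon)$ of

$$\min_{w'\in K}\ \max_{\varphi\in\Phi}\,[E\varphi(w)-E\varphi(w')].$$

This is a linear program of size polynomial in the input and in $1/\varepsilon$. Powers of $1/\varepsilon$ are absorbed by $2^{O(h_k(\varepsilon))}$. □

## 4. Conclusions

Unless P = NP, the mixed-integer description of the SSD-efficient frontier cannot be replaced by a polynomial-time method, even for the purpose of roughly bounding the weight of one asset. For spanning, Theorems 6 and 9 together identify the dependence on accuracy as $2^{\Theta(h_k(\varepsilon))}$, under Gap-ETH at every finite order and under ETH at infinite order. Restrictions on higher derivatives thus bring a computational benefit that can be quantified. However, under ETH, even complete monotonicity does not permit a running time polynomial in the size of the market and $1/\varepsilon$.

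These are worst-case results, in which the numbers of assets and states are allowed to grow. They leave room for fast methods when there are few assets or when returns have additional structure. It also remains open whether ETH alone suffices to remove the logarithmic loss in Theorem 6(c).

## References

Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Sci.* 61(1):111–128.

Arvanitis S, Hallam M, Post T, Topaloglou N (2019) Stochastic spanning. *J. Bus. Econom. Statist.* 37(4):573–585.

Arvanitis S, Scaillet O, Topaloglou N (2020) Spanning tests for Markowitz stochastic dominance. *J. Econometrics* 217(2):291–311.

Birman MS, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* 2(3):295–317.

Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72(8):1346–1367.

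Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54(3):Article 12.

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. Report TR16-128, Electronic Colloquium on Computational Complexity.

Dybvig PH, Ross SA (1982) Portfolio efficient sets. *Econometrica* 50(6):1525–1546.

Fang Y, Post T (2017) Higher-degree stochastic dominance optimality and efficiency. *Eur. J. Oper. Res.* 261(3):984–993.

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2):268–292.

Freund RM, Orlin JB (1985) On the complexity of four polyhedral set containment problems. *Math. Programming* 33:139–145.

Gao F, Li WV, Wellner JA (2010) How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* 138(12):4331–4344.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4):512–530.

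Karp RM (1972) Reducibility among combinatorial problems. Miller RE, Thatcher JW, eds. *Complexity of Computer Computations* (Plenum, New York), 85–103.

Kuosmanen T (2004) Efficient diversification according to stochastic dominance criteria. *Management Sci.* 50(10):1390–1406.

Longarela IR (2016) A characterization of the SSD-efficient frontier of portfolio weights by means of a set of mixed-integer linear constraints. *Management Sci.* 62(12):3549–3554.

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. 44th ICALP*, Article 78.

Newman DJ (1964) Rational approximation to $|x|$. *Michigan Math. J.* 11(1):11–14.

Post T (2003) Empirical tests for stochastic dominance efficiency. *J. Finance* 58:1905–1931.

Widder DV (1941) *The Laplace Transform* (Princeton University Press, Princeton, NJ).

Williamson RE (1956) Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23(2):189–207.
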